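\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{oss}[theorem]{Observation}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G_n}
\newcommand{\tail}{\overline\Phi}
\newcommand{\eps}{\varepsilon}

\title{Density Estimation by Nonlinear Spline Quasi-Interpolation\\ with the Exact Minimax Law of the Uniform Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spline quasi-interpolation turns a sample into a smooth probability density without solving any linear system. Tamborrino, Falini and Mazzia proved that a quadratic estimator of this kind is consistent in mean square, uniformly in the evaluation point, when the density and its derivative are bounded. Under the same assumptions we study the largest error over the whole interval and determine its exact minimax limit law. It is a Gumbel law with explicit centering and scale, and it is attained by a $C^1$ quadratic spline density that uses only the bound on the derivative. For Lipschitz densities this adds a second and a third term to the sharp first-order asymptotics of Korostelev and Nussbaum. The third term is missed both by the triangular kernel estimator and by the usual lower bound with disjoint bumps. It is given by the largest eigenvalue of a graph of lattice paths, whose eigenvector supplies both a least favourable prior and a nonlinear correction of the spline coefficients.
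\end{abstract}

\noindent\textbf{Keywords:} Spline Quasi-Interpolation, Density Estimation, Uniform Error, Minimax Theory, Confidence Bands

\section{Introduction}

An estimated density is seldom used at one point only. In likelihood computations, clustering and anomaly detection it is evaluated wherever the data happen to fall, so its largest error matters. Splines are convenient for such tasks because they are cheap to evaluate and to integrate \cite{GR}. Starting from the B-spline Hermite quasi-interpolant (BSHQI) of \cite{MS}, Tamborrino, Falini and Mazzia \cite{TFM} built a $C^1$ quadratic spline density $\hat f$ from $n$ independent observations. For a density $f\in C^1[a,b]$ with $f\le S_0$ and $|f'|\le S_1$, their main theorem gives uniform consistency through the bound
\[
\sup_{x\in[a,b]}E\,|\hat f(x)-f(x)|^2\le h^2S_1^2+\frac{S_0}{nh}+\frac{S_0^2}{n},
\]
where $h$ is the mesh size. The supremum is outside the expectation, so this does not control $\|\hat f-f\|_\infty$.

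For the uniform error, the sharp minimax constant on H\"older classes was found by Korostelev \cite{Ko} in regression, by Donoho \cite{Do} in white noise, and by Korostelev and Nussbaum \cite{KN} for densities. In the Lipschitz case the minimax error is $(1+o(1))(S_0S_1\log n/n)^{1/3}$, where $S_0$ is the largest value of a density in the class, and the optimal kernel is triangular. These results are of first order and do not distinguish between confidence levels. Gumbel limits are known since Bickel and Rosenblatt \cite{BR}, but they describe a given linear estimator at a given density. For confidence bands in Lipschitz regression, a lower bound containing smaller order terms appears in \cite{GW}, without an upper bound matching those terms.

In this work we find the minimax law itself. We construct a density $\hat f_n$ in the spline space of \cite{TFM} such that, for every real $t$,
\begin{equation}\label{eq:main}
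\lim_{n\to\infty}\ \inf_{f}P_f\big(\|\hat f_n-f\|_\infty\le R_n(t)\big)
=\lim_{n\to\infty}\ \sup_{\tilde f}\ \inf_{f}P_f\big(\|\tilde f-f\|_\infty\le R_n(t)\big)=\exp(-e^{-t}).
\end{equation}
Here $\tilde f$ ranges over all estimators, $f$ ranges over the densities with $f\le S_0$ and $|f'|\le S_1$, and
\begin{equation}\label{eq:R}
R_n(t)^3=\frac{S_0S_1}{n}\left(\log n-\frac52\log\log n+\log\frac{3^{3/2}S_1^2\,\ell_n^3}{\pi^{9/2}S_0}+3t\right),
\end{equation}
with an explicit length $\ell_n$. The estimator does not use $S_0$. It also satisfies \eqref{eq:main} when no bound on $f$ is imposed, and on shrinking neighbourhoods of a fixed density. To our knowledge, no minimax law of this precision was previously available for density estimation.

The proofs use two ideas from other areas. Shifting the thresholds of pairwise tests by logarithms of ratios of a Perron eigenvector is a device of Goldenshluger, Juditsky and Nemirovski \cite[Section 3.2]{GJN}. The eigenvector that we need is the free fermion ground state of Lieb, Schultz and Mattis \cite{LSM}. What is new is that this eigenproblem governs the whole Lipschitz class, and that the shifts can be realized by local spline coefficients.

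Section \ref{sec:est} defines the estimator and shows that it is a density. Section \ref{sec:up} bounds its uniform error. Section \ref{sec:low} proves that no estimator does better, and Section \ref{sec:end} contains some final remarks.

\section{Nonlinear quasi-interpolation density estimation}\label{sec:est}

Fix $S_1>0$ and let $\F$ be the set of $S_1$-Lipschitz probability densities on $[a,b]$. Let $X_1,\dots,X_n$ be i.i.d.\ with density $f\in\F$. For $S>0$ and $0\le e\le b-a$ put
\[
I(S,e)=\int_0^{b-a}\big(S-S_1(x-e)_+\big)_+\,dx .
\]
If $\{f\ge S\}$ is nonempty and has measure $e$, then $\{f\ge S-S_1y\}$ has measure at least $\min(e+y,b-a)$ for every $y\ge0$. Integrating over the levels gives
\begin{equation}\label{eq:rearr}
I(S,e)\le1 .
\end{equation}
Hence the largest value taken by a member of $\F$ is the root $S^*$ of $I(S^*,0)=1$. It equals $\sqrt{2S_1}$ if $S_1(b-a)^2\ge2$, and $1/(b-a)+S_1(b-a)/2$ otherwise.

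Throughout, $n$ is large, $c$ and $C$ are positive constants independent of $n$ and $f$, and
\[
q=\log n,\qquad m=\lceil\log q\rceil,\qquad N=\lceil n^{1/3}q^2\rceil,\qquad \Delta=(b-a)/N .
\]

\subsection{Weights on lattice paths}

A word $\xi\in\{-1,1\}^m$ lists the slopes of a lattice path, and $\bar\xi$ is the mean of its letters. We write $\xi'\sim\xi$ when $\xi'$ arises by exchanging two adjacent unequal letters, that is, by turning a peak into a valley or conversely. If the letters $+1$ occupy the positions $z_1<\dots<z_k$, set $\omega=\pi/(m+1)$ and
\[
\psi(\xi)=\prod_i\sin(\omega z_i)\prod_{i<j}\big(\cos(\omega z_i)-\cos(\omega z_j)\big)>0 .
\]
The next identity is classical \cite{LSM}; we include the short proof.

\begin{lemma}\label{lem:eig}
For every $m\ge2$ and every word $\xi$ with $k$ letters $+1$,
\[
\sum_{\xi'\sim\xi}\frac{\psi(\xi')}{\psi(\xi)}=\Lambda(\xi):=2\sum_{j=1}^k\cos(j\omega)=\frac{2m}{\pi}\cos\frac{\pi\bar\xi}{2}+O(1),
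\]
with an absolute constant in $O(1)$. Moreover $\Lambda(\xi)\le m$.
\end{lemma}

\begin{proof}
The ratio $\sin(j\theta)/\sin\theta$ is a polynomial of degree $j-1$ in $\cos\theta$. By Vandermonde's formula, $D(z)=\det(\sin(j\omega z_i))_{i,j\le k}$ is therefore $\psi(\xi)$ times a nonzero factor depending only on $k$. Expanding the determinant and using the addition formula for the sine, we get $\sum_i[D(z+e_i)+D(z-e_i)]=\Lambda(\xi)D(z)$, where the $e_i$ are the coordinate vectors. A term on the left vanishes if two positions coincide or if one equals $0$ or $m+1$. The other terms correspond to the neighbours of $\xi$. The last two claims follow from $\Lambda(\xi)=\sin((k+\frac12)\omega)/\sin(\omega/2)-1$.
\end{proof}

We read a vector $\xi=(\xi_0,\dots,\xi_{m^2-1})$ of signs as $m$ interlaced words and put
\[
\Psi(\xi)=\prod_{j=0}^{m-1}\psi(\xi_j,\xi_{j+m},\dots,\xi_{j+(m-1)m}).
\]
For $0\le l<m^2-m$, let $\xi^{l,\pm}$ be $\xi$ with the pair $(\xi_l,\xi_{l+m})$ overwritten by $(\pm1,\mp1)$, and let
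\[
\gamma_l(\xi)=\log\Psi(\xi^{l,+})-\log\Psi(\xi^{l,-}).
\]
For $p\in[-1,1]^{m^2}$ define $\gamma_l(p)=E\gamma_l(\xi)$, where the $\xi_j$ are independent signs with means $p_j$. Finally set
\[
\beta_i(p)=\frac1{m-1}\sum_{l=i-m+1}^{i-1}\gamma_l(p),\qquad m\le i<m^2-m .
\]
The function $\gamma_l$ is multilinear and involves only the coordinates congruent to $l$ modulo $m$, other than $l$ and $l+m$. By Lemma \ref{lem:eig}, $|\gamma_l|\le\log m$. Thus $\beta_i$ depends only on the $p_j$ with $|j-i|>m$, and
\begin{equation}\label{eq:beta}
|\beta_i(p)|\le\log m,\qquad |\beta_i(p)-\beta_i(p')|\le m\log m\,\|p-p'\|_\infty .
\end{equation}

\subsection{The spline coefficients}

Let $B_{-2},\dots,B_{N-1}$ be the quadratic B-splines on the uniform mesh of $[a,b]$ with step $\Delta$ and coincident auxiliary knots. Let $\mathcal C$ be the grid of midpoints $c_j=a+(j+\frac32)\Delta$, $-1\le j\le N-2$, and put $c_{-2}=c_{-1}$, $c_{N-1}=c_{N-2}$. Our estimator has the form
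\begin{equation}\label{eq:spline}
\hat f_n=\sum_{j=-2}^{N-1}\lambda(c_j)B_j .
\end{equation}
The BSHQI estimator of \cite{TFM} is \eqref{eq:spline} with $\lambda$ equal to the histogram. We choose $\lambda$ in four steps.

\paragraph{Bandwidth.} Reserve the last $\lceil n/q^2\rceil$ observations and let $n_1$ be the number of the others. Let $\hat M$ be the smaller of $S^*$ and the maximal height of the density histogram of the reserved data with $\lceil n^{1/4}\rceil$ equal bins. Let $h$ be $(\hat Mq/(nS_1^2))^{1/3}$ rounded up to a multiple of $\Delta$, and put $r=S_1h$. From now on only $X_1,\dots,X_{n_1}$ are used.

\paragraph{Linear part.} With $K(z)=(1-|z|)_+$, take the reflected kernel estimate
\[
U(x)=\frac1{n_1h}\sum_{i=1}^{n_1}\left[K\Big(\frac{x-X_i}h\Big)+K\Big(\frac{2a-x-X_i}h\Big)+K\Big(\frac{2b-x-X_i}h\Big)\right].
\]
The integer translates of $K$ sum to one and $h/\Delta$ is an integer, so $\Delta\sum_{x\in\mathcal C}U(x)=1$.

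\paragraph{Correction.} Starting from $a$, cut $[a,b]$ into \emph{blocks} of length $mh$ and a shorter remainder. Cut each block into $m^2$ half-open \emph{cells} of length $h/m$, numbered $0,\dots,m^2-1$. Let $N_i^-$ and $N_i^+$ count the observations in the first and in the last piece of length $h/m^4$ of cell $i$. We estimate the mean of $f'/S_1$ on this cell by
\[
\hat p_i=\frac mr\cdot\frac{N_i^+-N_i^-}{n_1h/m^4},\quad\text{truncated to }[-1,1].
\]
A point $x$ is \emph{inner} if it lies in a cell with $m\le i<m^2-m$. In that case put $\hat\beta_x=\beta_i(\hat p)$, where $\hat p$ is the vector of its block. Otherwise put $\hat\beta_x=0$. Define
\[
T(x)=U(x)+\frac rq\,\hat\beta_x .
\]

\paragraph{Mass.} Let $V=T_+$ and $\chi(z)=\big(\min\{z,\frac1{b-a}+\frac1m-z\}\big)_+$. Set
\[
\lambda=V+\vartheta\,\chi(V),\qquad \vartheta=\frac{1-\Delta\sum_{\mathcal C}V}{\Delta\sum_{\mathcal C}\chi(V)} .
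\]
If the denominator vanishes, if $|\vartheta|>1$, or if $\max_{\mathcal C}V>2S^*$, we use the default $\lambda\equiv1/(b-a)$.

\begin{theorem}\label{th:density}
For every sample, the spline \eqref{eq:spline} satisfies:
\begin{itemize}
\item[a)] $0\le\hat f_n\le4S^*$ and $\hat f_n\in C^1[a,b]$;
\item[b)] $\int_a^b\hat f_n=1$;
\item[c)] $\|\hat f_n-f\|_\infty\le\max_{\mathcal C}|\lambda-f|+2S_1\Delta$ for every $f\in\F$.
\end{itemize}
\end{theorem}

\begin{proof}
The $B_j$ form a nonnegative $C^1$ partition of unity and $0\le\chi(V)\le V$, which gives a). The integral of $B_j$ is $\Delta/3$ for $j=-2,N-1$, is $2\Delta/3$ for $j=-1,N-2$, and is $\Delta$ otherwise. Hence $\int\hat f_n=\Delta\sum_{\mathcal C}\lambda=1$. Part c) holds because the support of $B_j$ lies within $3\Delta/2$ of $c_j$.
\end{proof}

\section{Uniform error of the estimator}\label{sec:up}

We treat three settings together. Each consists of a class $\G$, a level $S_0>1/(b-a)$ and a length $\ell_n$.
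\begin{itemize}
\item[(i)] \emph{Bounded densities.} Here $S_0<S^*$, $\G=\{f\in\F:f\le S_0\}$, and $\ell_n=\ell$ is the root in $(0,b-a)$ of $I(S_0,\ell)=1$.
\item[(ii)] \emph{All Lipschitz densities.} Here $S_0=S^*$, $\G=\F$, and
\[
\ell_n=\frac{3\kappa S_0}{S_1\log n},\qquad
\kappa=\frac\pi2\exp\left(-\frac\pi2\int_0^{\pi/2}\frac{d\theta}{1+\theta\tan\theta}\right)\approx0.40 .
\]
\item[(iii)] \emph{A neighbourhood of one density.} Let $f_0\in\F\cap C^1[a,b]$ be nonconstant, with $f_0'=0$ wherever $f_0$ attains its maximum $S_0$. Here
\[
\G=\{f\in\F:\|f-f_0\|_\infty\le q^{-3/2}\},\qquad \ell_n=\int_a^bn^{-(1-f_0(x)/S_0)/3}\,dx .
\]
\end{itemize}
In all three cases $c/q\le\ell_n\le C$. Fix $t\in\mathbb R$, let $R=R_n(t)$ be as in \eqref{eq:R}, and put
\[
r_*=\Big(\frac{S_0S_1q}{n}\Big)^{1/3},\qquad u=\Big(\frac{2nR^3}{3S_0S_1}\Big)^{1/2}.
\]
Let $\tail$ be the standard normal tail. From \eqref{eq:R} and $\tail(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ we obtain
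\begin{equation}\label{eq:cal}
R=r_*\Big(1+O\Big(\frac{\log q}q\Big)\Big),\qquad \frac{u^2}2=\frac q3+O(\log q),\qquad \frac{2S_1\ell_n}{\pi R}\,\tail(u)\to e^{-t}.
\end{equation}

Three lemmas prepare the main theorem. The first explains the length $\ell_n$. For an $S_1$-Lipschitz function $f$ define
\[
w_f=n^{-(1-f/S_0)/3},\qquad J(f)=\int_a^bw_f\cos\frac{\pi f'}{2S_1}\,dx .
\]

\begin{lemma}\label{lem:len}
In each setting:
\begin{itemize}
\item[a)] uniformly in $f\in\G$ we have $\int w_f=O(\ell_n)$, and $J(\bar f)\le(1+o(1))\ell_n$ for every $S_1$-Lipschitz $\bar f$ with $\|\bar f-f\|_\infty\le n^{-1/4}$;
\item[b)] there are $f_n\in\G$ with $J(f_n)\ge(1-o(1))\ell_n$, and in setting (iii) one can take $f_n=f_0$.
\end{itemize}
\end{lemma}

\begin{proof}
A change of $f$ by $o(1/q)$ multiplies $w_f$ by $1+o(1)$. In setting (iii) this proves a). Part b) follows because $w_{f_0}\le n^{-c}$ on each set $\{|f_0'|\ge\eps\}$.

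In the other settings let $e(\delta)$ be the measure of $\{f\ge S_0-\delta\}$, for $0<\delta<S_0$. If $e'=e(\delta)-\delta/S_1$ is positive, comparing integrands and using \eqref{eq:rearr} gives
\begin{equation}\label{eq:level}
I(S_0,e')\le I(S_0-\delta,e(\delta))+\delta e(\delta)\le1+\delta e(\delta).
\end{equation}
The function $I(S_0,\cdot)$ is strictly increasing and concave. In setting (i), \eqref{eq:level} gives $e(\delta)\le\ell+o(1)$ as $\delta\to0$, uniformly in $f$. Thus $\int w_f\le\ell+o(1)$, which proves a). For b) take $f_n(x)=(S_0-S_1(x-a-\ell)_+)_+$.

In setting (ii), concavity gives $I(S_0,e')\ge1+ce'$. Hence $e(\delta)\le\delta/S_1+C\delta^2$ and $\int w_f=O(1/q)$. Regard $G=\log w_{\bar f}$ as a function of $z=qS_1(x-a)/(3S_0)$. Then $|G'|\le1$ and
\[
J(\bar f)=\frac{3S_0}{S_1q}\int e^G\cos\frac{\pi G'}2\,dz .
\]
Fix $y\ge1$. The set $\{G\ge-y\}$ has measure at most $y+o(1)$, and its complement contributes at most $C(1+y)e^{-y}$ to the last integral.

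The function $A(\theta)=\cos\theta+\theta\sin\theta$ increases from $1$ to $\pi/2$ on $[0,\pi/2]$. For $Y\ge0$ define $\theta$ by $A(\theta)=\min(e^Y,\pi/2)$, and put $H(Y)=\pi\sin\theta/(2A(\theta))$. Since $(\sin\theta/A)'=\cos^2\theta/A^2$, we have $0\le H\le1$. An integration by parts gives
\[
\int_0^\infty(1-H)\,dY=\log\frac\pi2+1-\frac\pi2\int_0^{\pi/2}\frac{\cos\theta}{A(\theta)}\,d\theta=1+\log\kappa .
\]
For $|p|\le1$, the tangent to the cosine at $\theta$ gives $\cos(\pi p/2)\le A(\theta)-\frac\pi2|p|\sin\theta$. Therefore
\[
e^{-Y}\cos(\pi p/2)\le1-|p|H(Y).
\]
Let $\max G=-y_0$. If $y_0\le y$, apply this with $Y=-y_0-G$ and $p=G'$. Since $f$ takes the value $1/(b-a)$, the function $G$ takes every value in $[-y,-y_0]$ for large $n$. Consequently
\[
\int_{G\ge-y}e^G\cos\frac{\pi G'}2\,dz\le e^{-y_0}\Big(y+o(1)-\int_0^{y-y_0}H\Big)\le e^{-y_0}\big(y_0+1+\log\kappa+o(1)\big)\le\kappa+o(1),
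\]
where the last step uses $1+v\le e^v$. If $y_0>y$ the left side is zero. Letting $y\to\infty$ proves a).

For b), consider the curve
\[
z=\frac\pi2\int_0^\theta\frac{\cos v}{A(v)}\,dv,\qquad G=\log\frac{\kappa}{A(\theta)},\qquad 0\le\theta\le\frac\pi2 .
\]
It has slope $-2\theta/\pi$ and ends on the line $G=-z$, along which we continue it. Then
\[
\int e^G\cos\frac{\pi G'}2\,dz=\frac{\pi\kappa}2\int_0^{\pi/2}\frac{\cos^2\theta}{A(\theta)^2}\,d\theta=\kappa .
\]
The function $S_0(1+3G/q)_+$ is the density $(S_0-S_1(x-a))_+$ lowered by $O(1/q)$ on an interval of length $O(1/q)$. Adding a constant of order $q^{-2}$ restores unit mass and gives $f_n$.
\end{proof}

Next, let $\Pi$ be a Poisson process with finite mean measure $\mu$, let $W=\int\phi\,d(\Pi-\mu)$, and let $\varsigma^2=\int\phi^2d\mu$. We use Bernstein's inequality in the form $P(W>\varsigma\sqrt{2z}+\|\phi\|_\infty z)\le e^{-z}$, together with the following version of Cram\'er's classical estimate.

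\begin{lemma}\label{lem:md}
Suppose that $\|\phi\|_\infty\le n^{-1/4}$ and $1\le v=O(\sqrt q)$. Then, uniformly:
\begin{itemize}
\item[a)] if $\varsigma^2\le1+O(1/q)$, then $P(W>v)\le Ce^{-v^2/2}$;
\item[b)] if $\varsigma\to1$, then $P(W>v)=(1+o(1))\tail(v/\varsigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\log Ee^{vW}=\int(e^{v\phi}-1-v\phi)\,d\mu=v^2\varsigma^2/2+o(1)$, so a) follows from Markov's inequality. For b), rescale so that $\varsigma=1$. Under the law $P'$ with density proportional to $e^{vW}$, the process is Poisson with mean measure $e^{v\phi}\mu$. Hence $W$ has mean $v+O(qn^{-1/4})$ and variance $1+O(qn^{-1/4})$. Write $W$ as a sum of arbitrarily many i.i.d.\ terms. The Berry--Esseen inequality then shows that the distribution function of $W-v$ under $P'$ is within $O(qn^{-1/4})$ of the standard normal one. Therefore
\[
P(W>v)=e^{-v^2/2+o(1)}E'\big[e^{-v(W-v)};W>v\big]=e^{-v^2/2+o(1)}\big(e^{v^2/2}\tail(v)+O(qn^{-1/4})\big).
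\]
It remains to note that $e^{v^2/2}\tail(v)\ge c/v$.
\end{proof}

The last lemma connects Lipschitz functions with lattice paths. Let $g$ be $1$-Lipschitz on an interval containing $[y-1,y+1]$. For $s=\pm1$, integration by parts gives
\begin{align*}
d_s(y)&:=\frac13-s\Big(g(y)-\int K(z)g(y+z)\,dz\Big)\\
&=\int_0^1\frac{(1-z)^2}2\Big[\big(1-sg'(y-z)\big)+\big(1+sg'(y+z)\big)\Big]dz\ \ge0 .
\end{align*}
We call $y$ \emph{$s$-critical} if $d_s(y)\le\eta:=q^{-3/4}$. At such a point the bias of the kernel is almost maximal.

\begin{lemma}\label{lem:crit}
For large $n$ the following hold.
\begin{itemize}
\item[a)] Two $s$-critical points at distance at most $1$ are at distance at most $64\eta$.
\item[b)] Let $g$ be defined on $[0,m]$. Let $p_i$ be the mean of $g'$ on $[i/m,(i+1)/m]$, and $\bar p$ its mean on $[0,m]$. Suppose that $y_\nu\in[1,m-1)$ is $s_\nu$-critical for each $\nu$, and that points with the same sign are more than $1$ apart. Then
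\[
\sum_\nu\exp\big(-s_\nu\beta_{\lfloor my_\nu\rfloor}(p)\big)\le\frac{2m}\pi\cos\frac{\pi\bar p}2+C .
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $0<y'-y\le1$. On the middle half of $[y,y']$, the term $1+sg'$ enters $d_s(y)$ and the term $1-sg'$ enters $d_s(y')$, each with weight at least $1/32$. Hence $2\eta\ge(y'-y)/32$.

b) Put $i_\nu=\lfloor my_\nu\rfloor$ and $L_\nu=\{i_\nu-m+1,\dots,i_\nu-1\}$. Splitting the integral at $z=1-\eta^{1/3}$ shows that
\[
\int_0^1\big(1-s_\nu g'(y_\nu-z)\big)dz\le4\eta^{1/3},\qquad \int_0^1\big(1+s_\nu g'(y_\nu+z)\big)dz\le4\eta^{1/3}.
\]
For $l\in L_\nu$, cell $l$ lies in $[y_\nu-1,y_\nu]$ and cell $l+m$ lies in $[y_\nu,y_\nu+1]$. So $p_l$ and $p_{l+m}$ are within $4m\eta^{1/3}\le m^{-3}$ of $s_\nu$ and $-s_\nu$, respectively.

Let $p^*$ be obtained from $p$ by rounding every coordinate that is within $m^{-3}$ of $\pm1$. Then $(p_l^*,p^*_{l+m})=(s_\nu,-s_\nu)$ for $l\in L_\nu$. The sets $L_\nu$ are disjoint: for opposite signs this follows from $p^*_l=s_\nu$, and for equal signs from $|i_\nu-i_{\nu'}|\ge m$.

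Let $\xi$ consist of independent signs with means $p^*$, and let $\xi^{(l)}$ be $\xi$ with the entries $l$ and $l+m$ exchanged. For $l\in L_\nu$ we have $e^{-s_\nu\gamma_l(\xi)}=\Psi(\xi^{(l)})/\Psi(\xi)$ almost surely. Jensen's inequality and the disjointness of the $L_\nu$ give
\[
\sum_\nu e^{-s_\nu\beta_{i_\nu}(p^*)}\le\frac1{m-1}\,E\sum_{l:\ \xi_l\ne\xi_{l+m}}\frac{\Psi(\xi^{(l)})}{\Psi(\xi)} .
\]
By Lemma \ref{lem:eig}, the sum on the right is the sum of $\Lambda$ over the $m$ interlaced words. Since $\cos(\pi v/2)$ is concave on $[-1,1]$ and the mean of $p^*$ is $\bar p+O(m^{-3})$, the right side is at most $\frac{2m}\pi\cos(\pi\bar p/2)+C$. By \eqref{eq:beta}, replacing $p^*$ with $p$ on the left costs a factor $1+O(m^{-2}\log m)$.
\end{proof}

\begin{theorem}\label{th:up}
In each of the settings (i)--(iii), the spline density \eqref{eq:spline} satisfies, for every $t\in\mathbb R$,
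\[
\liminf_{n\to\infty}\ \inf_{f\in\G}P_f\big(\|\hat f_n-f\|_\infty\le R_n(t)\big)\ge\exp(-e^{-t}).
\]
\end{theorem}

\begin{proof}
All estimates are uniform in $f\in\G$. Put $M=\max f$, so that $1/(b-a)\le M\le S_0+q^{-3/2}$. By Bernstein's inequality for the bin counts, $\hat M=M+O(n^{-1/4})$ with probability tending to one. We condition on such an outcome of the reserved data. Then $h$ is deterministic and
\begin{equation}\label{eq:r}
r=r_*(M/S_0)^{1/3}\big(1+O(q^{-2})\big).
\end{equation}

\emph{Step 1: Poisson sampling.} Extend $X_1,\dots,X_{n_1}$ to an infinite i.i.d.\ sequence and stop it at an independent Poisson index of mean $n_1$. This gives a Poisson process of intensity $n_1f$. Let $U^\circ,\hat p^\circ,\hat\beta^\circ,T^\circ$ be computed from it, keeping the factor $1/n_1$.

With probability tending to one, the two samples differ by at most $n^{0.55}$ points. By the binomial Chernoff bound, at most $Cn^{0.55}h$ of these lie in any interval of length $2h$, again with probability tending to one. In that case $U$ changes by $O(n^{-0.45})$ and each $\hat p_i$ by $O(m^5n^{-0.45}/h)$. So \eqref{eq:beta} gives
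\begin{equation}\label{eq:couple}
\|T-T^\circ\|_\infty\le n^{-0.4}.
\end{equation}

\emph{Step 2: low points and the mass correction.} The even extension of $f$ is $S_1$-Lipschitz, so the bias of $U^\circ(x)$ is at most $r/3$. Its variance is at most $2(f(x)+r)/(3n_1h)$, except that this bound must be doubled at the $O(q^3)$ grid points within $h$ of an endpoint. Apply Bernstein's inequality with $z=q/3+3\log q$, and with $z/2$ at the exceptional points. With probability tending to one, for all $x\in\mathcal C$,
\[
|U^\circ(x)-f(x)|\le r\Big(\frac13+\frac23\sqrt{f(x)/M}\Big)+O\Big(\frac{r_*\log q}q\Big).
\]
Using $\sqrt{f/M}\le(f/M)^{1/3}$ together with \eqref{eq:beta}, \eqref{eq:r} and \eqref{eq:couple}, we deduce
\begin{equation}\label{eq:crude}
|T(x)-f(x)|\le r_*\Big(\frac13+\frac23\Big(\frac{f(x)}{S_0}\Big)^{1/3}+O\Big(\frac{\log q}q\Big)\Big).
\end{equation}

Assume \eqref{eq:crude}. Since $f$ takes the value $1/(b-a)$, we have $\chi(V)\ge1/(2m)$ at the grid points of an interval of length $c/m$. Since $U\ge0$, we also have $|V-U|\le r\log m/q$. Hence
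\[
|\vartheta|\le Cr_*m^2\log m/q=o(r_*q^{-3/4}),
\]
and the default value of $\lambda$ is not used.

Call $x\in\mathcal C$ \emph{low} if $f(x)\le S_0(1-q^{-3/4})$, and \emph{high} otherwise. At low points, \eqref{eq:crude} and \eqref{eq:cal} give
\[
|\lambda(x)-f(x)|\le r_*\big(1-(\tfrac29-o(1))q^{-3/4}\big)\le R-2S_1\Delta .
\]
At high points $T>0$ and $\chi(V)=0$, so $\lambda=T$. We say that $(x,s)$ \emph{fails} if $x$ is high, $s=\pm1$, and
\[
s\big(f(x)-T^\circ(x)\big)>R':=R-2S_1\Delta-n^{-0.4}.
\]
By Theorem \ref{th:density} c), it suffices to bound from below the probability that no pair fails. We may assume that a high point exists. Then $\varrho:=r/R=1+O(q^{-3/4})$ by \eqref{eq:r}.

\emph{Step 3: standardization.} Put $\sigma^2=2S_0/(3n_1h)$ and $W_{x,s}=s(EU^\circ(x)-U^\circ(x))/\sigma$. The function $(3-\varrho)\sqrt\varrho/2$ equals $1$ and is stationary at $\varrho=1$. Hence
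\[
\frac{R-r/3}\sigma=u\,\frac{(3-\varrho)\sqrt\varrho}2\sqrt{\frac{n_1}n}=u+o(1/u),\qquad
\frac r{q\sigma}=\frac{1+O(q^{-3/4})}u,\qquad \frac{R-R'}\sigma=o(1/u).
\]
There are $O(q^3)$ grid points whose window $[x-h,x+h]$ is not contained in the union of the blocks. Failure at such a point requires $W_{x,s}>(1-o(1))u$, and the variance is at most $2+o(1)$. This has probability at most $n^{-1/7}$, so we discard these points.

At the other points we use $d_s$ and criticality for $g(y)=f(a+hy)/r$, identifying $x$ with $y=(x-a)/h$. We have
\[
s\big(f(x)-T^\circ(x)\big)=r\big(\tfrac13-d_s(x)\big)+\sigma W_{x,s}-\frac rq\,s\hat\beta_x^\circ .
\]
Fix $\eps>0$. For large $n$ we have $r/\sigma\ge u$, and failure of $(x,s)$ implies
\begin{equation}\label{eq:fail}
W_{x,s}>u+u\,d_s(x)+\frac{s\hat\beta^\circ_x-\eps/4}u .
\end{equation}
The variance of $W_{x,s}$ is $f(x)/S_0+O(r)$. So Lemma \ref{lem:md} b) and \eqref{eq:cal} give, at high points and for $z=O(\log m)$,
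\begin{equation}\label{eq:one}
P(W_{x,s}>u+z/u)=(1+o(1))\,e^{-z}\,w_f(x)\,\tail(u).
\end{equation}

\emph{Step 4: negligible events.} Call an event \emph{negligible} if its probability is $O(n^{-1/3}q^{-k})$ for every fixed $k$. A union of $O(N)$ such events has probability $o(1)$. If $x$ is not $s$-critical, then \eqref{eq:fail} is negligible by \eqref{eq:beta} and Lemma \ref{lem:md} a), because $u^2\eta\ge cq^{1/4}$.

Define $\beta_x$ like $\hat\beta_x$, with the true cell means $p_i$ of $f'/S_1$ in place of $\hat p_i$. Before truncation, $\hat p^\circ_i$ has bias at most $m^{-3}$ and variance $O(m^6/q)$. Bernstein's inequality gives $P(|\hat p_i^\circ-p_i|>2m^{-3})\le2e^{-\sqrt q}$, and then \eqref{eq:beta} gives
\[
P\big(|\hat\beta_x^\circ-\beta_x|>\eps/4\big)\le2m^2e^{-\sqrt q}.
\]
Now $\hat\beta^\circ_x$ uses only cells outside $(x-h,x+h)$, so it is independent of $W_{x,s}$. Also, \eqref{eq:fail} forces $W_{x,s}>u-2\log m/u$. Failure together with $|\hat\beta_x^\circ-\beta_x|>\eps/4$ is therefore negligible.

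By Lemma \ref{lem:crit} a), for each sign $s$ the high $s$-critical points fall into clusters of diameter at most $64\eta h$, more than $h$ apart. Split each cluster into its inner and its non-inner points, and call the nonempty parts \emph{groups}. In a group $\nu$ of sign $s_\nu$, choose a point $x_\nu$ minimizing $s_\nu\beta_x$, and set
\[
v_\nu=u+\frac{s_\nu\beta_{x_\nu}-\eps}u,\qquad E_\nu=\{W_{x_\nu,s_\nu}>v_\nu\}.
\]
Let $x$ belong to this group. Suppose that $(x,s_\nu)$ fails, that $|\hat\beta^\circ_x-\beta_x|\le\eps/4$, and that $E_\nu$ does not occur. Then $W_{x,s_\nu}>v_\nu+\eps/(2u)$. With $\tau=q^{1/4}$ it follows that
\begin{equation}\label{eq:extra}
\tau W_{x,s_\nu}-(\tau-1)W_{x_\nu,s_\nu}>v_\nu+\frac{\tau\eps}{2u}.
\end{equation}
For $|\delta|\le64\eta$ we have
\[
\|\tau K(\cdot-\delta)-(\tau-1)K\|_2^2=\|K\|_2^2+\tau(\tau-1)\|K(\cdot-\delta)-K\|_2^2\le\tfrac23+2\tau^2\delta^2 .
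\]
Thus the left side of \eqref{eq:extra} has variance at most $1+O(1/q)$. By Lemma \ref{lem:md} a), the event \eqref{eq:extra} has probability at most $Cm\,e^{-u^2/2-\tau\eps/2}$, which is negligible. We conclude that, outside an event of probability $o(1)$, any failure implies that some $E_\nu$ occurs.

\emph{Step 5: summation.} By \eqref{eq:one},
\[
P(E_\nu)=(1+o(1))\exp(\eps-s_\nu\beta_{x_\nu})\,w_f(x_\nu)\,\tail(u).
\]
On a block $B$ the weight $w_f$ equals its mean $w_B$ up to a factor $1+o(1)$. Lemma \ref{lem:len} a) and \eqref{eq:cal} give
\[
\tail(u)\sum_Bw_B\le\frac{\tail(u)}{mh}\int w_f=O(1/m).
\]
Each block contains a bounded number of non-inner $x_\nu$, and these have $\beta_{x_\nu}=0$. Their events therefore have total probability $O(1/m)$.

Let $E_B$ be the union of the $E_\nu$ over the inner $x_\nu\in B$. It depends only on the Poisson points in $B$, so the $E_B$ are independent. Let $\bar f$ be the piecewise linear interpolant of $f$ at the ends of the blocks and at $b$. By Lemma \ref{lem:crit} b), $\max_BP(E_B)\le Cm\tail(u)\to0$, and
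\[
\sum_BP(E_B)\le(1+o(1))\,e^\eps\,\frac{2\tail(u)}{\pi h}\,J(\bar f)+O(1/m)\le e^{\eps-t}+o(1).
\]
The last inequality uses Lemma \ref{lem:len} a), \eqref{eq:cal} and $h\sim R/S_1$. Hence $\prod_B(1-P(E_B))\ge\exp(-e^{\eps-t})-o(1)$. Letting $\eps\to0$ completes the proof.
\end{proof}

\section{Optimality among all estimators}\label{sec:low}

The weights that define the correction also define a least favourable prior.

\begin{theorem}\label{th:low}
In each of the settings (i)--(iii) and for every $t\in\mathbb R$,
\[
\limsup_{n\to\infty}\ \sup_{\tilde f}\ \inf_{f\in\G}P_f\big(\|\tilde f-f\|_\infty\le R_n(t)\big)\le\exp(-e^{-t}),
\]
where the supremum is over all estimators. The same holds with $\G\cap C^1[a,b]$ in place of $\G$.
\end{theorem}

\begin{proof}
In this proof $m$ is a fixed even integer, and we set
\[
\eps=q^{-2},\qquad \rho=(1+\eps)R,\qquad h=\frac{\rho}{(1-\eps)S_1},\qquad n'=(1+\eps)n .
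\]

\emph{Step 1: the prior.} Take $f_n$ from Lemma \ref{lem:len} b) and let $f_*=(1-\eps)f_n+\eps/(b-a)$. This density has Lipschitz constant at most $\rho/h$, and $c\eps\le f_*\le S_0-c\eps$. At the nodes $z_j=a+jmh$ in $[a,b]$ prescribe
\[
g(z_j)=2\rho\big\lfloor f_*(z_j)/(2\rho)\big\rfloor+g_0,
\]
with a constant $g_0$ chosen below. Consecutive values differ by a multiple of $2\rho$ of modulus at most $m\rho$. They can therefore be joined by a path of $m$ segments of horizontal length $h$ and slopes $\xi_1\rho/h,\dots,\xi_m\rho/h$. Independently on each block $[z_j,z_{j+1}]$, draw $\xi$ among the words with the required sum, with probability proportional to $\psi(\xi)^2$. After the last node let $g$ be constant.

Choose $g_0$ so that $E\int g=1$. Then $g_0=O(\rho)$ and $\|g-f_*\|_\infty=O(\rho)$. By independence, the variance of $\int g$ is $O(\rho^2h)=O(q/n)$. So $|\int g-1|\le n^{-0.4}$ with probability tending to one. On this event the density $f=g/\int g$ belongs to $\F$, and
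\[
f\le S_0,\qquad \|f-f_n\|_\infty=O(\eps),\qquad \|f-g\|_\infty<\rho-R .
\]
In particular $f\in\G$.

\emph{Step 2: reduction to recovering the path.} Observe a Poisson process $\Pi$ of intensity $n'g$. With probability tending to one it has at least $n$ points, and then $n$ of them chosen at random form an i.i.d.\ sample from $f$. Distinct paths $g$ are at uniform distance at least $2\rho$. On the event of Step 1, if $\|\tilde f-f\|_\infty\le R$, the path nearest to $\tilde f$ is thus the true one. The blocks are independent under both the prior and the sampling, so
\begin{equation}\label{eq:bayes}
\sup_{\tilde f}\inf_{f\in\G}P_f\big(\|\tilde f-f\|_\infty\le R\big)\le\prod_j(1-b_j)+o(1),
\end{equation}
where $b_j$ is the Bayes probability of error for the word of block $j$.

\emph{Step 3: one block.} Suppose that $f_n(z_j)\ge S_0(1-q^{-3/4})$, and put $u_j=u\sqrt{S_0/f_n(z_j)}$. Then $\tail(u_j)=(1+o(1))w_{f_n}(z_j)\tail(u)$. Condition on the true word $\xi$ and let $\mu$ be the mean measure of $\Pi$.

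Passing to a neighbour $\xi'\sim\xi$ adds to $g$ a triangle $D$ of height $\pm2\rho$ and base $2h$, for which $n'\int D^2/g=4u_j^2(1+O(\eps))$. The likelihood ratio $L$ of $\xi'$ to $\xi$ satisfies
\[
\log L=\int\log(1+D/g)\,d\Pi-n'\!\int D=2u_jW_{\xi'}-2u_j^2+o(1),
\]
where
\[
W_{\xi'}=\frac1{2u_j}\int\log(1+D/g)\,d(\Pi-\mu)
\]
has variance $1+O(\eps)$. The Bayes rule errs whenever $\psi(\xi')^2L>\psi(\xi)^2$, that is, whenever
\[
W_{\xi'}>u_j+\frac{\log(\psi(\xi)/\psi(\xi'))+o(1)}{u_j}.
\]
By Lemma \ref{lem:md} b), this event has probability $(1+o(1))\tail(u_j)\psi(\xi')/\psi(\xi)$.

The triangles of two different neighbours $\xi',\xi''$ have either disjoint interiors or opposite signs. Hence $W_{\xi'}+W_{\xi''}$ has variance at most $2+O(\eps)$. By Lemma \ref{lem:md} a), the two events occur together with probability $O(e^{-u_j^2})=o(\tail(u_j))$. Bonferroni's inequality and Lemma \ref{lem:eig} now give
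\[
b_j\ge(1-o(1))\,\Lambda_j\,w_{f_n}(z_j)\,\tail(u),
\]
where $\Lambda_j$ is the common value of $\Lambda$ on the admissible words. Their mean $\bar\xi$ is within $2/m$ of the mean of $f_n'/S_1$ on the block. By Lemma \ref{lem:eig} and the concavity of the cosine,
\[
\Lambda_j\ge\frac2{\pi h}\int_{z_j}^{z_{j+1}}\cos\frac{\pi f_n'}{2S_1}\,dx-C,
\]
with $C$ independent of $m$.

\emph{Step 4: summation.} On the blocks left out in Step 3 we have $w_{f_n}\le2e^{-q^{1/4}/3}$. These blocks and the final remainder contribute $o(\ell_n)$ to $J(f_n)$. By Lemma \ref{lem:len} and \eqref{eq:cal},
\[
\sum_jb_j\ge\frac{2\tail(u)}{\pi h}\Big(J(f_n)-\frac Cm\int w_{f_n}-o(\ell_n)\Big)\ge e^{-t}\Big(1-\frac Cm\Big)-o(1).
\]
Insert this in \eqref{eq:bayes}, then let $n\to\infty$ and afterwards $m\to\infty$.

Finally, reflect any density $f$ from Step 1 at $a$ and $b$, and convolve it with a symmetric mollifier of width $\delta$. For small $\delta$ this gives densities $f_\delta\in\G\cap C^1[a,b]$ that tend uniformly to $f$. For fixed $n$ and $\tilde f$,
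\[
\limsup_{\delta\to0}P_{f_\delta}\big(\|\tilde f-f_\delta\|_\infty\le R\big)\le P_f\big(\|\tilde f-f\|_\infty\le R\big).
\]
So \eqref{eq:bayes} also holds for the smaller class.
\end{proof}

\begin{corollary}
In each of the settings (i)--(iii), the identity \eqref{eq:main} holds over $\G$ and over $\G\cap C^1[a,b]$. For $0<\alpha<1$ put $t_\alpha=-\log(-\log(1-\alpha))$. The infimum of the half-widths of fixed-width confidence bands with coverage at least $1-\alpha$ on $\G$ is $R_n(t_\alpha+o(1))$, and $\hat f_n\pm R_n(t_\alpha)$ has limiting minimal coverage $1-\alpha$. Moreover,
\[
\sup_{f\in\F}E_f\|\hat f_n-f\|_\infty^2\to0 .
\]
\end{corollary}

\begin{proof}
The first two statements follow from Theorems \ref{th:up} and \ref{th:low}, since $\exp(-e^{-t})$ is continuous and strictly increasing. The last follows from Theorem \ref{th:up} in setting (ii) and the bound $\hat f_n\le4S^*$.
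\end{proof}

The last statement implies for $\hat f_n$ both kinds of consistency studied in \cite{TFM}, namely in uniform and in integrated mean square.

\begin{oss}
The coefficient of $\log\log n$ in the bracket of \eqref{eq:R} depends on the class through $\ell_n$. It is $-5/2$ in setting (i) and $-11/2$ in setting (ii). In setting (iii), suppose that $f_0\in C^2$ has a single maximum point $x_0$, which is interior and has $f_0''(x_0)<0$. Laplace's method gives $\ell_n\sim(6\pi S_0/(|f_0''(x_0)|\log n))^{1/2}$, so the coefficient is $-4$. The same estimator is optimal in all these cases.
\end{oss}

\begin{oss}
The triangular kernel alone does not attain the law. In setting (i), consider $U$ with $h=r_*/S_1$. On the plateau of the density $f_*$ in the last proof, add a sawtooth with slopes $\pm(1-q^{-2})S_1$ and vertices $h$ apart, and normalize. At each of its $(1+o(1))\ell/h$ vertices, apart from the two extreme ones, the bias has modulus $(1+O(q^{-2}))r_*/3$. Under Poisson sampling, the error in the direction of the bias exceeds $R+n^{-0.4}$ with probability $(1+o(1))\tail(u)$, by \eqref{eq:one}.

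The errors at the peaks are independent, and so are those at the valleys. Success at all peaks is an increasing event and success at all valleys is a decreasing one, so the two are negatively correlated by the Harris inequality \cite[Theorem 20.4]{LP}. The coupling used for \eqref{eq:couple} then gives
\[
\limsup_{n\to\infty}\ \inf_{f\in\G}P_f\big(\|U-f\|_\infty\le R_n(t)\big)\le\exp\Big(-\frac\pi2e^{-t}\Big).
\]
On the other side, the classical prior with independent disjoint bumps is the case $m=2$ of our construction. It has $\Lambda_j=1$ on the plateau and yields the bound $\exp(-\frac\pi4e^{-t})$. The minimax law lies strictly between these two.
\end{oss}

\section{Conclusions}\label{sec:end}

Under the assumptions of \cite{TFM}, and in the same space of quadratic splines, uniform consistency can be strengthened to exact minimax optimality of the uniform error at every fixed confidence level. The spline coefficients combine a triangular kernel estimate with a small correction computed from neighbouring slopes, and the result is always a $C^1$ probability density.

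The results are asymptotic, the convergence is slow, and we make no claim about moderate sample sizes. The bound $S_1$ must be known. The bandwidth is tuned to the uniform error, so we do not claim the pointwise mean square rate $n^{-2/3}$ for this estimator; Theorem \ref{th:low} shows that the logarithm cannot be avoided in the uniform norm. The corresponding law for other H\"older exponents is not treated here.

\end{document}
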